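# Persistence Images: Two-Sided Stability with Optimal Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A persistence image (PI) encodes a persistence diagram (PD) as a finite array of pixels. Adams et al. proved that this encoding is Lipschitz for the 1-Wasserstein distance $W_1$. We find the best constant in their theorem and prove a converse. If one diagram has at most $N$ points and the other is arbitrary, both in a bounded window, then on any grid with at least $2N+1$ rows and columns the distance between their PIs is at least a constant times $\min\{W_1,W_1^\kappa\}$. No separation between points is assumed. Over Lipschitz weighting functions comparable to persistence, the optimal exponent is $2N+1$. When the $N$ points stay away from the diagonal, the optimal exponent is $N$ for every smooth weighting function. Over Lipschitz weighting functions it is an explicit rational number $\kappa_N=2N-2\sqrt{2N}-2(2N)^{1/4}+O(1)$. The corner of the standard piecewise linear weighting function is already enough to raise the exponent from $N$ to $2N-\Theta(\sqrt N)$. The resolution $2N+1$ cannot be lowered.

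**Keywords:** topological data analysis, persistence images, Wasserstein distance, inverse stability, moment comparison

## 1 Introduction

Persistent homology summarizes the shape of a data set by a PD, a finite multiset in the plane. To pass this summary to a learning algorithm, Adams et al. (2017) place a Gaussian of variance $\sigma^2$ at each point of a diagram $B$, scale it by a weighting function $f$, and integrate the sum over the cells of a grid. The result is the PI, which we denote by $I(B)$. Their main theorem (Theorem 4 of the arXiv version) states that

$$\|I(B)-I(B')\|_1\le\Big(\sqrt5\,|\nabla f|+\sqrt{\tfrac{10}{\pi}}\,\frac{\|f\|_\infty}{\sigma}\Big)W_1(B,B'),\tag{1}$$

where $|\nabla f|$ is the Lipschitz constant of $f$. Thus similar diagrams have similar images. The inequality does not say whether different diagrams have different images, and that is what a classifier needs.

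**Problem Statement:** For PIs on a fixed finite grid,

(i) what is the best constant in (1),

(ii) what lower bound accompanies (1), and how does it depend on the weighting function, and

(iii) what resolution does such a lower bound require?

The main contribution of this paper is the two-sided inequality

$$c\,\min\{W_1(B,B'),\,W_1(B,B')^{\kappa}\}\ \le\ \|I(B)-I(B')\|_1\ \le\ K\,W_1(B,B'),\tag{2}$$

with the optimal constant $K$ and the optimal exponent $\kappa$. For the lower bound, both diagrams lie in a bounded window on which $f$ is comparable to persistence. The diagram $B$ has at most $N$ points, and the grid has at least $2N+1$ rows and columns. The diagram $B'$ may have any number of points, so it can be a noisy observation of $B$. Table 1 lists the exponents.

| Points of $B$ | Weighting function | Optimal exponent |
|---|---|---|
| anywhere in the window | Lipschitz, worst case | $2N+1$ |
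| persistence $\ge p$ | Lipschitz or $C^1$, worst case | $\kappa_N$, defined in (6) |
| persistence $\ge p$ | any smooth one | $N$ |
| persistence $\ge p$ | $\min\{y/b,1\}$, with $b>p$ inside the window | $2N-\Theta(\sqrt N)$ |

*Table 1: Exponents in (2). Here $p>0$ is fixed and $y$ denotes persistence.*

The second row is the central result. The mass that a PI gives to a point is a Lipschitz function of its position, so nearby points have almost equal masses. One might therefore expect the exponent $N$, which is known for equal masses. This is correct for $N\le6$, but $\kappa_7=22/3$, and $\kappa_N/N$ tends to $2$.

We discuss earlier work in §2 and fix notation in §3 and §4. Inequality (2) is proved in §5. The examples in §6 show that the exponents and the resolution are optimal. One construction is deferred to Appendix A.

## 2 Related Work

Upper bounds of the form (1) have been extended to other weights, metrics and linear representations by Kusano et al. (2018), Divol and Polonik (2019), Divol and Lacombe (2021), and Skraba and Turner (2020). It is known that the $W_1$-Lipschitz constant of a linear representation is determined by its behavior on single points; Bagchi et al. (2026) give a recent use of this principle. Our Theorem 1 evaluates that constant for PIs.

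Lower bounds or continuous inverses are known for other representations, including the sliced Wasserstein kernel (Carrière et al., 2017) and persistence spheres (Pegoraro, 2026). Carrière and Bauer (2019) give obstructions to bi-Lipschitz embeddings of PDs. Chung et al. (2022) prove that unweighted persistence surfaces are injective, before any discretization. We know of no earlier Hölder lower bound for PIs on a fixed grid.

The closest results concern deconvolution of atomic measures.

- Eftekhari et al. (2018, Proposition 2) show that $(2N+1)^2$ tensor product measurements from a Chebyshev system distinguish a positive $N$-atomic measure from every other positive measure. The injectivity contained in (2) is essentially their result, and our Lemma 2 is a quantitative form of their method of nonnegative certificates. Their stability bound depends on a separation parameter.
- Wu and Yang (2020) bound $W_1$ in terms of moments when the masses are unconstrained; see also Heinrich and Kahn (2018). The optimal exponent is $2N-1$ for two $N$-atomic measures, and $2N$ when one measure is arbitrary. Theorem 2 adapts their interpolation method to masses that vanish at the diagonal. Like Doss et al. (2020), we reduce to one dimension by projection.
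- Hundrieser et al. (2025) obtain the exponent $N$ for two uniform $N$-atomic measures. After our reductions, the smooth case of Theorem 3 could also be deduced from their moment comparison inequality.

Lemmas 4 and 5 settle the intermediate problem in which mass is a Lipschitz function of position. To our knowledge they are new, as is the exponent $\kappa_N$. Their proofs use two classical tools: counting sign changes (Karlin and Studden, 1966) and Gauss–Lobatto quadrature with multiple end nodes (Gautschi, 2004).

## 3 Background on Persistence Diagrams

We work in birth–persistence coordinates. A PD is a finite multiset of points $u=(x,y)$ with $y>0$, representing features born at $x$ and dying at $x+y$. The maximum norm of the birth–death plane becomes $\|(x,y)\|=\max\{|x|,|x+y|\}$. We write $|u|$ for the Euclidean norm.

The distance $W_1(B,B')$ is the least cost of a partial matching between $B$ and $B'$. A matched pair costs $\|u-u'\|$. An unmatched point costs $y/2$, its distance to the horizontal axis, which represents the diagonal.

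Fix a window $\Omega=[-L,L]\times[0,L]$, an integer $N\ge1$, and $0<p<L$. Let $\mathcal D$ be the set of PDs contained in $\Omega$. Let $\mathcal D_N\subset\mathcal D$ consist of those with at most $N$ points, and let $\mathcal D_{N,p}\subset\mathcal D_N$ consist of those whose points all satisfy $y\ge p$.

## 4 Persistence Images

A *weighting function* is a bounded Lipschitz function $f\colon\mathbb R\times[0,\infty)\to[0,\infty)$ with $f(x,0)=0$. We call it *admissible* if $f(x,y)\ge ay$ on $\Omega$ for some $a>0$. We call it *smooth* if its restriction to $\Omega\cap\{y>0\}$ is $C^\infty$. The ramp $w_b(y)=\min\{y/b,1\}$ of Adams et al. is always admissible. It is smooth when $b\ge L$, which corresponds to the choice in their experiments.

Let $g$ be the centered Gaussian density of variance $\sigma^2$ on $\mathbb R$, and put $g_{(x,y)}(s,t)=g(s-x)g(t-y)$.

**Definition 1.** The *persistence surface* of $B$ is $\rho_B=\sum_{u\in B}f(u)g_u$. Given grid lines $s_0<\dots<s_r$ and $t_0<\dots<t_{r'}$, the *persistence image* $I(B)$ is the array of integrals of $\rho_B$ over the cells $[s_{i-1},s_i]\times[t_{j-1},t_j]$.

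In terms of the measure $\mu_B=\sum_{u\in B}f(u)\delta_u$, we have

$$I(B)_{ij}=\int\alpha_i(x)\beta_j(y)\,d\mu_B,\qquad \alpha_i(x)=\int_{s_{i-1}}^{s_i}g(s-x)\,ds,\qquad\beta_j(y)=\int_{t_{j-1}}^{t_j}g(t-y)\,dt.$$

**Definition 2.** A number $\kappa\ge1$ is an *inverse exponent* on a class $\mathcal C\subset\mathcal D$ if there is $c>0$ such that the lower bound in (2) holds for all $B\in\mathcal C$ and $B'\in\mathcal D$.

We abbreviate $\varepsilon=\|I(B)-I(B')\|_1$ and $\nu=\mu_B-\mu_{B'}$, and write $\nu(\varphi)=\int\varphi\,d\nu$. The condition in Definition 2 is equivalent to $W_1(B,B')\le C(\varepsilon+\varepsilon^{1/\kappa})$. Since the grid is finite, it does not depend on the norm used for images.

Throughout, $c$ and $C$ denote positive constants. They may depend on $N$, $L$, $f$, $\sigma$, the grid, and $p$ where it occurs, but never on the diagrams.

## 5 Two-Sided Stability of Persistence Images

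We treat the upper bound in §5.1, the lower bound on $\mathcal D_N$ in §5.2, and the stronger lower bound on $\mathcal D_{N,p}$ in §5.3.

### 5.1 The optimal upper constant

Let $Z$ be a standard normal random variable, and define

$$K=\operatorname*{ess\,sup}_{u}\ \max_{v\in\{(1,0),(1,-2)\}}\ \mathbb E\,\Big|\partial_vf(u)+\frac{|v|f(u)}{\sigma}Z\Big|.$$

**Theorem 1.** *For every weighting function, every grid, and all PDs,*

$$\|I(B)-I(B')\|_1\le\|\rho_B-\rho_{B'}\|_1\le K\,W_1(B,B').$$

*No smaller constant is valid for surfaces, or for images on all grids. If $f\ne0$, then $K$ is strictly smaller than the constant in (1).*

**Proof.** The first inequality is the triangle inequality. For the second, let $|\psi|\le1$ be measurable and put $\Phi(u)=f(u)\int\psi g_u$. Where $f$ is differentiable, the derivative of $u\mapsto f(u)g_u$ in the direction $v$ is the function

$$z\mapsto\big(\partial_vf(u)+\sigma^{-2}f(u)\langle z-u,v\rangle\big)g_u(z).$$

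Its $L^1$ norm is the expectation in the definition of $K$. The extreme points of the unit ball of $\|\cdot\|$ are $\pm(1,0)$ and $\pm(1,-2)$, so $\Phi$ is $K$-Lipschitz for this norm. It also vanishes on the axis. Summing over an optimal matching gives $\int\psi(\rho_B-\rho_{B'})\le KW_1(B,B')$, and we take the supremum over $\psi$.

For optimality, take $B=\{u\}$ and $B'=\{u+tv\}$ with $t\to0$. The ratio $\|\rho_B-\rho_{B'}\|_1/W_1(B,B')$ tends to the same expectation. Moreover, $\|\rho_B-\rho_{B'}\|_1$ is the supremum of $\varepsilon$ over all grids.

Finally, $\mathbb E|a+bZ|$ is nondecreasing in $|a|$ and $|b|$. Hence $K\le\sqrt5\,\mathbb E\big||\nabla f|+\|f\|_\infty Z/\sigma\big|$, and $\mathbb E|a+bZ|<a+b\sqrt{2/\pi}$ for $a,b>0$. ∎

### 5.2 Inverse stability for general diagrams

For the rest of §5, the weighting function is admissible and the grid has at least $2N+1$ rows and $2N+1$ columns. We start with a classical form of Descartes' rule of signs.

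**Lemma 1.** *A nontrivial linear combination of $\alpha_1,\dots,\alpha_{2N+1}$ has at most $2N$ real zeros, counted with multiplicity. The same holds for $\beta_1,\dots,\beta_{2N+1}$.*

**Proof.** After multiplication by $e^{x^2/2\sigma^2}$, the combination has the form $\int h(s)e^{sx/\sigma^2}ds$. Here $h\neq0$ has compact support and at most $2N$ sign changes. If $h$ has no sign change, there are no zeros. If it changes sign at $s_*$, multiply by $e^{-s_*x/\sigma^2}$ and differentiate. Up to a positive factor, this replaces $h$ by $(s-s_*)h$, which has one sign change fewer. By Rolle's theorem at most one zero is lost, and induction finishes the proof. ∎

The next lemma shows that the pixels control every smooth statistic of $\nu$, with no loss in the exponent.

**Lemma 2.** *If $B\in\mathcal D_N$ and $B'\in\mathcal D$, then $|\nu(\varphi)|\le C\varepsilon\|\varphi\|_{C^{4N}(\Omega)}$ for every smooth $\varphi$.*

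**Proof.** Choose points $(x_1,y_1),\dots,(x_N,y_N)\in\Omega$ that include all points of $B$. Let $V$ be the span of $\alpha_1,\dots,\alpha_{2N+1}$. For $z\in[-L,L]^{2N+1}$, consider the divided differences

$$V\ni v\longmapsto\big(v[z_1],\,v[z_1,z_2],\,\dots,\,v[z_1,\dots,z_{2N+1}]\big).$$

This map is invertible by Lemma 1, even when nodes coincide. It is continuous in $z$, so its inverse is bounded uniformly in $z$.

Take $\xi=(x_1,x_1,\dots,x_N,x_N)$ and $z=(\xi,0)$. Let $\omega\in V$ have divided differences $(0,\dots,0,1)$. Then $\omega(x)=\omega[\xi,x]\prod_i(x-x_i)^2$. The factor $\omega[\xi,x]$ equals $1$ at $x=0$, and never vanishes, by invertibility at $(\xi,x)$. Compactness in $(\xi,x)$ gives

$$\omega(x)\ge c\prod_i(x-x_i)^2\quad\text{on }[-L,L],\qquad\omega(x_i)=0.$$

Given a smooth function $\psi$ of one variable, let $v\in V$ have the same first $2N$ divided differences as $\psi$, and last divided difference zero. Then

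$$|\psi(x)-v(x)|=\big|(\psi-v)[\xi,x]\big|\prod_i(x-x_i)^2\le C\|\psi\|_{C^{2N}}\,\omega(x).$$

The same construction in the variable $y$ gives a function $\tilde\omega(y)$.

Now suppose $\|\varphi\|_{C^{4N}}\le1$. Applying the construction to each $\varphi(\cdot,y)$ gives an approximation $\sum_i\alpha_i(x)\varphi_i(y)$. Each $\varphi_i$ is a bounded linear combination of divided differences of $\varphi$ in $x$, so $\|\varphi_i\|_{C^{2N}}\le C$. Approximate each $\varphi_i$ in turn. Since $\alpha_1$ and $\beta_1$ are positive, we obtain a function $\Phi$ with

$$|\varphi-\Phi|\le C\Theta\quad\text{on }\Omega,\qquad\Theta(x,y)=\omega(x)\beta_1(y)+\alpha_1(x)\tilde\omega(y).$$

Both $\Phi$ and $\Theta$ are combinations of the products $\alpha_i\beta_j$ with bounded coefficients. Hence $|\nu(\Phi)|+|\nu(\Theta)|\le C\varepsilon$. Since $\Theta$ vanishes on $B$,

$$|\nu(\varphi-\Phi)|\le C\mu_{B'}(\Theta)=C|\nu(\Theta)|\le C\varepsilon.\qquad∎$$

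For a signed measure $\lambda$ on a compact interval $J$, write $|\lambda|_*=\max_{0\le i\le2N}|\lambda(x^i)|$.

**Lemma 3.** *Let $\Pi(x)=\prod_{i=1}^n(x-z_i)$ with $n\le2N$ and $z_i\in J$. If the measure $\Pi\lambda$ is nonnegative or nonpositive, then $|\lambda(\varphi)|\le C|\lambda|_*\|\varphi\|_{C^n(J)}$, where $C$ depends only on $N$ and $J$.*

**Proof.** Newton's interpolation formula gives $\varphi(x)=P(x)+\varphi[z_1,\dots,z_n,x]\,\Pi(x)$ with $\deg P<n$. The coefficients of $P$ and the divided difference are bounded by $C\|\varphi\|_{C^n}$. Also $\int|\Pi|\,d|\lambda|=|\lambda(\Pi)|\le C|\lambda|_*$. ∎

We will use the following projections. For any set of at most $2N$ points in the plane, there is an orthogonal projection $\pi\colon\mathbb R^2\to\mathbb R$ such that

$$|\pi u-\pi v|\ge c|u-v|\quad\text{for all points }u,v\text{ of the set}.\tag{3}$$

Indeed, each pair excludes a set of directions of measure $O(c)$, so a small $c$ depending only on $N$ will do.

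**Theorem 2.** *The number $2N+1$ is an inverse exponent on $\mathcal D_N$. That is, for $B\in\mathcal D_N$ and $B'\in\mathcal D$,*

$$W_1(B,B')\le C\big(\varepsilon+\varepsilon^{1/(2N+1)}\big).$$

**Proof.** By admissibility, leaving points unmatched costs at most $C$ times their total weight. Lemma 2 gives $\mu_{B'}(\Omega)\le\mu_B(\Omega)+C\varepsilon$. The empty matching therefore suffices if $B$ is empty or $\varepsilon\ge1$. Otherwise, fix any $\Delta\in(0,1]$ with $\Delta^{2N+1}\ge\varepsilon$. We show that $W_1(B,B')\le C\Delta$.

List the points of $B$ as $u_1,\dots,u_N$, repeating a point if necessary. Lemma 2 applied to $\prod_i|u-u_i|^2$ gives

$$\mu_{B'}\{u:\operatorname{dist}(u,B)>r\}\le C\varepsilon r^{-2N}\qquad(r>0).\tag{4}$$

Thus the points of $B'$ farther than $\Delta$ from $B$ have total weight at most $C\Delta$. Leave them unmatched.

Choose $\pi$ satisfying (3) for $B$. Lemma 2 gives $|\pi_*\nu|_*\le C\varepsilon$. Lemma 3 applies to $\pi_*\nu$ with $\Pi(x)=\prod_i(x-\pi u_i)^2$, so

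$$|\nu(\chi\circ\pi)|\le C\varepsilon\|\chi\|_{C^{2N}}.\tag{5}$$

Divide $B$ into clusters by cutting $\pi B$ at every gap longer than $4\Delta$. For a cluster $A$, let $A'$ consist of the points of $B'$ within distance $\Delta$ of $A$. The sets $A'$ are disjoint, and $A\cup A'$ has diameter at most $C\Delta$ by (3).

Choose $0\le\chi\le1$ equal to $1$ within $\Delta$ of the convex hull of $\pi A$ and zero beyond distance $2\Delta$, with $\|\chi\|_{C^{2N}}\le C\Delta^{-2N}$. By (4) and (5), the total weights of $A$ and $A'$ differ by at most $C\Delta$.

If $A$ and $A'$ have the same number of points, match them at cost at most $C\Delta$. If not, let $n\le N$ be the smaller cardinality, and let $f_0$ be the value of $f$ at a point of $A$. Since $|f-f_0|\le C\Delta$ on $A\cup A'$, the two total weights differ by at least

$$(n+1)(f_0-C\Delta)-n(f_0+C\Delta).$$

It follows that $f_0\le C\Delta$. Both total weights are then at most $C\Delta$, and we leave $A\cup A'$ unmatched. Summing over at most $N$ clusters completes the proof. ∎

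**Remark 1.** Admissibility is necessary for any inverse exponent to exist. Suppose $f(u_n)/y_n\to0$ for points $u_n=(x_n,y_n)\in\Omega$. The diagram made of $\lceil1/y_n\rceil$ copies of $u_n$ has distance at least $1/2$ from the empty diagram, while its image tends to zero.

### 5.3 Inverse stability away from the diagonal

Put $\gamma_l=l/(l-1)$ and

$$E(k,l,a)=\frac{k\,(2N+1-k-l+a)}{k+a}.$$

With $k$ and $l$ ranging over integers, define

$$\kappa_N=\max\Big(\{N\}\cup\{E(k,l,\gamma_l):\ 2\le l\le k,\ k+l\le N\}\Big).\tag{6}$$

Thus $\kappa_N=N$ for $N\le6$, while $\kappa_7=22/3$, $\kappa_8=26/3$ and $\kappa_9=10$. The main theorem rests on the following one-dimensional inequality.

**Lemma 4.** *Let $J$ be a compact interval and $\Lambda\ge1$. There are $c,\Delta_0>0$, depending only on $N$, $J$ and $\Lambda$, with the following property. Let $x_1\le\dots\le x_n$ and $x_1'\le\dots\le x_n'$ be points of $J$, where $n\le N$ and $\Delta=\max_i|x_i-x_i'|\le\Delta_0$. Let $w$ be a $\Lambda$-Lipschitz function on these points, with values in $[1/\Lambda,\Lambda]$. Then*

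$$\lambda=\sum_i\big(w(x_i)\delta_{x_i}-w(x_i')\delta_{x_i'}\big)\qquad\text{satisfies}\qquad|\lambda|_*\ge c\Delta^{\kappa_N}.$$

*If $w$ is constant, then $|\lambda|_*\ge c\Delta^N$.*

The proof grows a block of pairs around the largest displacement. We stop before the variation of $w$ becomes significant, and test $\lambda$ against a polynomial cut off outside the block.

**Proof.** Discard the pairs with $x_i=x_i'$, and assume $0<\Delta\le1$. Let $e_i$ be the segment joining $x_i$ and $x_i'$. Write $h_i$ for its length and $\operatorname{sign}(x_i-x_i')$ for its *orientation*. Fix a segment $e_*$ of length $\Delta$. A bounded translation changes $|\lambda|_*$ by a bounded factor, so we may assume $0\in e_*$.

We use two consequences of the equivalence of norms on polynomials of degree at most $N$. If $e$ is an interval of length $h$ in $[-R,R]$, then

$$\sup_{[-R,R]}|P|\le C\Big(\frac Rh\Big)^{\deg P}\frac1h\int_e|P|,\qquad\text{and}\qquad\int_e|P|\ge c\,h^{\deg P+1}\ \text{ for monic }P.\tag{7}$$

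*Step 1: Sign changes.* The left endpoints of the $e_i$ are nondecreasing in $i$, and so are the right endpoints. Suppose $e_i$ and $e_{i+1}$ have opposite orientations. Then

$$x_i'<x_i\le x_{i+1}<x_{i+1}'\qquad\text{or}\qquad x_i<x_i'\le x_{i+1}'<x_{i+1}.$$

Call the midpoint of $[\max e_i,\min e_{i+1}]$ a *turning point*. Let $m-1$ be the number of turning points, so that $1\le m\le N$.

List the $2n$ signed atoms of $\lambda$ from left to right. At each turning point, two consecutive atoms have the same sign. The list therefore has at most $(2n-1)-(m-1)\le2N-m$ sign changes. Placing a root of $\Pi$ at each sign change, we obtain from Lemma 3

$$|\lambda(\varphi)|\le C|\lambda|_*\|\varphi\|_{C^{2N-m}}.\tag{8}$$

*Step 2: Choice of a block.* A *block* is a set of consecutively indexed segments that contains $e_*$. Its *hull* is the convex hull of their union. Its *gap* is the distance from the hull to the remaining segments, or $\infty$ if none remain.

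Starting from $\{e_*\}$, repeatedly add a nearest remaining segment, which can be taken adjacent in index, until the gap is at least the diameter. Each addition at most triples the diameter. Call the resulting block $A_0$. Given a block $A_j$ with finite gap $r_j$, add a nearest segment and repeat this procedure to obtain $A_{j+1}$. The chain ends with a block of infinite gap, and

$$\operatorname{diam}A_0\le3^N\Delta,\qquad\Delta\le\operatorname{diam}A_j\le r_j,\qquad\operatorname{diam}A_{j+1}\le3^Nr_j.$$

Let $k_j-1$ be the number of turning points between segments of $A_j$. Set

$$l_j=\min\{k_j,\ m+1-k_j\},\qquad\zeta_j=k_j\Big(1-\frac1{l_j}\Big),\qquad\theta_j=\frac{\zeta_j}{1+\zeta_j}.$$

For a small constant $\eta\in(0,1)$, to be fixed in Step 3, let $q$ be the first index with $r_q\ge\eta\Delta^{\theta_q}$. Write $A,k,l,\theta$ for $A_q,k_q,l_q,\theta_q$.

Define a polynomial $H$ of degree $k$ by $H(0)=0$ and $H'(x)=\pm\prod_z(x-z)$, where $z$ runs over the turning points of $A$. Choose the sign so that $H'$ agrees with the orientation on every segment of $A$. Let $\lambda_A$ be the part of $\lambda$ coming from $A$, and put $M=\sum_{e_i\in A}\int_{e_i}|H'|$. Then $M\ge c\Delta^k$ by (7), and

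$$\lambda_A(H)=\sum_{e_i\in A}w(x_i)\int_{e_i}|H'|+\sum_{e_i\in A}\big(w(x_i)-w(x_i')\big)H(x_i')\ \ge\ \frac M\Lambda-\Lambda\sum_{e_i\in A}h_i\sup_{e_i}|H|.\tag{9}$$

If $w$ is constant, the sum involving $w(x_i)-w(x_i')$ vanishes. Using the block of all segments in place of $A$ then gives $|\lambda|_*\ge c\Delta^m\ge c\Delta^N$. This proves the last assertion.

*Step 3: The error in (9) is small.* For $e_i\in A_0$, inequality (7) on $e_*$ gives $\sup_{e_i}|H|\le C\int_{e_*}|H'|$. Hence $h_i\sup_{e_i}|H|\le C\Delta M$.

Now let $e_i\in A_{j+1}\setminus A_j$ with $j<q$, and write $r=r_j$ and $h=h_i$. Then $h\le\Delta\le r$ and $e_i\subset[-3^Nr,3^Nr]$. Factor $H'=UV$, where $U$ is monic and its roots are the $k_j-1$ turning points of $A_j$. Then $\deg V\le m-k_j$.

Every root of $V$ is at distance at least $r/2$ from the hull of $A_j$. This hull contains $0$ and has length at most $r$. With $v=|V(0)|$, it follows that $|V|\le Cv$ on $[-3^Nr,3^Nr]$ and $|V|\ge cv$ on $e_*$. Also $|U|\ge r^{k_j-1}$ on $e_i$. These bounds and (7) give

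$$\sup_{e_i}|H|\le Cr^{k_j}v,\qquad\int_{e_*}|H'|\ge c\,r^{k_j}v\Big(\frac\Delta r\Big)^{k_j},\qquad\int_{e_i}|H'|\ge c\,r^{k_j}v\Big(\frac hr\Big)^{m+1-k_j}.$$

Let $Y$ be the larger of $(\Delta/r)^{k_j}$ and $(h/r)^{m+1-k_j}$. Since $h\le\Delta$, we have $Y\ge(h/r)^{l_j}$, that is, $h\le rY^{1/l_j}$. Therefore

$$\frac{h\sup_{e_i}|H|}{M}\le\frac{Ch}{Y}\le CrY^{-(1-1/l_j)}\le Cr\Big(\frac r\Delta\Big)^{\zeta_j}=C\Big(\frac r{\Delta^{\theta_j}}\Big)^{1+\zeta_j}\le C\eta,$$

where the last step uses $j<q$. None of these constants depends on $\eta$. Fixing $\eta$ and $\Delta_0$ small enough, we conclude from (9) that $\lambda_A(H)\ge c\Delta^k$.

*Step 4: Cutting off.* Put $S=\min\{r_q,1\}$, so that $S\ge\eta\Delta^\theta$ and $\operatorname{diam}A\le CS$. Let $\chi$ be a smooth cutoff at scale $S$, equal to $1$ on the hull of $A$ and zero at distance $S$ or more from it. Then $\lambda(\chi H)=\lambda_A(H)$ and $\|\chi H\|_{C^{2N-m}}\le CS^{k-(2N-m)}$. Since $2N-m-k\ge0$, inequality (8) yields

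$$|\lambda|_*\ge c\,\Delta^kS^{2N-m-k}\ge c\,\Delta^{k+\theta(2N-m-k)}.$$

If $l=1$, then $\theta=0$ and the exponent is $k\le N$. If $m=N$, the exponent is again at most $N$. In all other cases, $2\le l\le k$ and $k+l\le m+1\le N$. Then $\theta=k/(k+\gamma_l)$, and the exponent is at most

$$k+\theta(2N+1-2k-l)=E(k,l,\gamma_l)\le\kappa_N.\qquad∎$$

**Theorem 3.** *The number $\kappa_N$ is an inverse exponent on $\mathcal D_{N,p}$. Thus, for $B\in\mathcal D_{N,p}$ and $B'\in\mathcal D$,*

$$c\,\min\{W_1(B,B'),\,W_1(B,B')^{\kappa_N}\}\le\|I(B)-I(B')\|_1\le K\,W_1(B,B').$$

*If $f$ is smooth, then $\kappa_N$ can be replaced by $N$.*

**Proof.** The upper bound is Theorem 1. For the lower bound, empty $B$ was treated in the proof of Theorem 2. By that theorem, it is enough to consider $\varepsilon$ below a small constant, and then $W_1(B,B')$ is as small as we wish. In particular, assume $W_1(B,B')<p/4$.

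An optimal matching then matches every point of $B$ to a point of persistence greater than $p/2$. The unmatched points of $B'$ have persistence less than $p/2$, so by (4) their total weight is at most $C\varepsilon$. Deleting them does not increase $W_1(B,B')$. It changes $W_1(B,B')$ and $I(B')$ by at most $C\varepsilon$. We may therefore assume that both diagrams have $n\le N$ points, all of persistence at least $p/2$.

Choose $\pi$ satisfying (3) for $B\cup B'$. Sort the two projected lists, and define $\Delta$ as in Lemma 4. The sorted matching is optimal on the line, and by (3) it lifts to the plane at comparable cost. Hence

$$c\Delta\le W_1(B,B')\le C\Delta.$$

Again by (3), the rule $w(\pi u)=f(u)$ defines a $C$-Lipschitz function on the projected points, with values in $[c,C]$. Lemmas 4 and 2 give $c\Delta^{\kappa_N}\le|\pi_*\nu|_*\le C\varepsilon$, as required.

If $f$ is smooth, apply Lemma 2 to $(\pi u)^i\chi(y)/f(u)$ for $0\le i\le2N$. Here $\chi$ is smooth, zero for $y\le p/4$, and equal to $1$ for $y\ge p/2$. This shows that $\lambda=\sum_{u\in B}\delta_{\pi u}-\sum_{u\in B'}\delta_{\pi u}$ satisfies $|\lambda|_*\le C\varepsilon$. The last assertion of Lemma 4 gives $\Delta^N\le C\varepsilon$. ∎

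**Remark 2.** With $A=2N+1-l+2a$, direct expansion gives

$$E(k,l,a)=\big(\sqrt A-\sqrt a\big)^2-\frac{\big(k+a-\sqrt{Aa}\big)^2}{k+a}.\tag{10}$$

For $a=\gamma_l$ and $2\le l\le N/2$, the first term is $2N-2\sqrt{2N\gamma_l}-l\,(1+O(N^{-1/2}))+O(1)$. Also $0\le\sqrt{\gamma_l}-1-\frac1{2l}=O(l^{-2})$. The maximum is therefore attained, up to $O(1)$, at $l=(2N)^{1/4}+O(1)$ and $k=\sqrt{Aa}+O(1)$. Hence

$$\kappa_N=2N-2\sqrt{2N}-2(2N)^{1/4}+O(1).$$

## 6 Examples Showing Optimality

In §6.1 and §6.2 we bound $\|\rho_B-\rho_{B'}\|_1$, which dominates $\varepsilon$ on every grid. The conclusions therefore hold at every resolution and for every $\sigma$. Write $T_k(z)=z(z-1)\cdots(z-k+1)$.

### 6.1 The exponents $N$ and $2N+1$

**Theorem 4.** *(a) For every smooth weighting function, no number below $N$ is an inverse exponent on $\mathcal D_{N,p}$.*

*(b) There is an admissible weighting function for which no number below $2N+1$ is an inverse exponent on $\mathcal D_N$.*

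**Proof.** (a) For a small fixed $\eta>0$, the polynomials $T_N$ and $T_N-\eta$ have disjoint sets $X$ and $X'$ of $N$ real roots. By Newton's identities, their power sums agree through degree $N-1$. Fix $y_0\in(p,L)$. Let $B$ and $B'$ consist of the points $(Sx,y_0)$ with $x\in X$ and $x\in X'$, respectively. As $S\to0$, we have $W_1(B,B')\ge cS$. Taylor's theorem for the $L^1$-valued map $x\mapsto f(x,y_0)g_{(x,y_0)}$ gives $\|\rho_B-\rho_{B'}\|_1\le CS^N$.

(b) Let $f$ depend only on $y$. For each $S=(4N+4)^{-n}$ with $n\ge1$, set

$$f\big((i+1)S\big)=\binom{2N}{i}S\qquad(0\le i\le2N).$$

Interpolate linearly, put $f(0)=0$, and keep $f$ constant above the largest node. This function is Lipschitz and admissible.

Put the point $(0,(i+1)S)$ in $B$ for odd $i$, and in $B'$ for even $i$. Then $B$ has $N$ points and $B'$ has $N+1$, so $W_1(B,B')\ge S/2$. The difference $\rho_{B'}-\rho_B$ is $S$ times a finite difference of $y\mapsto g_{(0,y)}$ of order $2N$ and step $S$. Its norm is at most $CS^{2N+1}$. ∎

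### 6.2 Effect of the weighting function

To attain $\kappa_N$ we use two tight clusters, of $k$ and $l$ pairs, with the remaining pairs at quadrature nodes between them. The mass of just one point in each cluster is lowered. The following lemma is proved in Appendix A.

**Lemma 5.** *Let $2\le l\le k$ and $k+l\le N$, and put $d=2N-k-l$. For every sufficiently small $t>0$ there are $N$-point sets $X,X'\subset[-1,2]$ with $1\in X\setminus X'$ and $0\in X'\setminus X$ such that the following hold, with constants independent of $t$.*

*(a) The measure $\lambda=\sum_{x\in X}\delta_x-\sum_{x\in X'}\delta_x-t(\delta_1-\delta_0)$ satisfies $\lambda(x^i)=0$ for $0\le i\le d$, and $|\lambda(x^i)|\le Ct4^i$ for all $i$.*

*(b) Every point of $X\cup X'$ other than $0$ and $1$ is at distance at least $ct^{1/k}$ from $0$ and at least $ct^{1/l}$ from $1$.*

*(c) If $k$ and $l$ are odd, then $X\cup X'\subset[0,1]$.*

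In $\lambda$, the points $0$ and $1$ have absolute mass $1-t$, and all other points have absolute mass $1$. Suppose $G$ is an entire function with values in $L^1(\mathbb R^2)$, bounded by $C$ on the unit disc. Cauchy's estimates and (a) give

$$\Big\|\int G(Sx)\,d\lambda(x)\Big\|_1\le Ct\sum_{i>d}(4S)^i\le CtS^{d+1}\qquad(0<S\le1/8).\tag{11}$$

We will use this together with the fact that $u\mapsto g_u$ extends to an entire $L^1$-valued function on $\mathbb C^2$.

**Theorem 5.** *(a) There is an admissible $C^1$ weighting function, depending only on persistence and nondecreasing in it, for which no number below $\kappa_N$ is an inverse exponent on $\mathcal D_{N,p}$.*

*(b) Let $f=w_b$ with $p<b<L$. Every inverse exponent on $\mathcal D_{N,p}$ is at least $E(k,l,2\gamma_l)$, for all odd $k,l$ with $3\le l\le k$ and $k+l\le N$. In particular, it exceeds $N$ when $N\ge11$, and it is at least $2N-4\sqrt N-O(N^{1/4})$.*

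**Proof.** In both parts $S=4^{-n}$, where $n\ge n_0$ and $n_0$ is large.

(a) If $\kappa_N=N$, use Theorem 4(a). Otherwise choose $k$ and $l$ attaining (6), and apply Lemma 5 with $t=(S/n)^{\gamma_l}$. Fix $y_0\in(p,L)$. Let $B_n$ and $B_n'$ be the images of $X$ and $X'$ under

$$x\mapsto\big(0,\ y_0+S(4+x)\big).$$

Their persistence values lie in $y_0+[3S,6S]$, and these intervals are disjoint for different $n$.

Let $w(y)=1$ except for two smooth dips for each $n$. The dips are centered at the persistence values corresponding to $x=0$ and $x=1$, and have depth $t$ and radius $cSt^{1/l}$. Since $t^{1/k}\ge t^{1/l}$, Lemma 5(b) shows that they contain no other points of $B_n\cup B'_n$. Their slopes are at most $Ct^{1-1/l}/S=C/n$. These slopes tend to zero, so $w$ is $C^1$, including at $y_0$.

Let $f(x,y)=f_0(y)w(y)$, where $f_0$ is smooth, bounded, nondecreasing, and equal to $y$ on $[0,L]$. For large $n_0$, this function has the stated regularity, admissibility and monotonicity. Apply (11) with $G(z)=(y_0+4S+z)\,g_{(0,\,y_0+4S+z)}$. Considering also the cost of matching the point that corresponds to $0\in X'$, we get

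$$\|\rho_{B_n}-\rho_{B_n'}\|_1\le CtS^{d+1},\qquad W_1(B_n,B_n')\ge cSt^{1/k}.\tag{12}$$

Since $\log t/\log S\to\gamma_l$, every inverse exponent is at least

$$\frac{\gamma_l+d+1}{1+\gamma_l/k}=E(k,l,\gamma_l)=\kappa_N.$$

(b) Apply Lemma 5 with $t=(S^2/n)^{\gamma_l}$. Place $X$ and $X'$ on a parabola by the map

$$x\mapsto\big(Sx,\ b(1-t)+S^2x(1-x)\big).$$

The points with $x=0$ and $x=1$ have weight $1-t$. At every other point, Lemma 5(b) and (c) give $S^2x(1-x)\ge cS^2t^{1/l}=cnt\ge bt$, so the weight is $1$. Now (11) with $G(z)=g_{(z,\ b(1-t)+Sz-z^2)}$ yields (12) again. This time $\log t/\log S\to2\gamma_l$, which gives the bound $E(k,l,2\gamma_l)$.

For $k=5$ and $l=3$ the bound equals $5(N-2)/4$, which exceeds $N$ when $N\ge11$. The asymptotic statement follows from (10), on taking odd integers $l=N^{1/4}+O(1)$ and $k=\sqrt{Aa}+O(1)$. ∎

Theorems 3 and 5(b) together give the last row of Table 1.

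### 6.3 Effect of the resolution

**Theorem 6.** *Suppose $f$ depends only on persistence and the grid has at most $2N$ columns. For every $y_0>0$ there are distinct PDs $B$ and $B'$ on the line $y=y_0$ such that $B$ has at most $N$ points and $I(B)=I(B')$. Hence Theorems 2 and 3 fail for this grid on every sufficiently large window.*

**Proof.** Hobby and Rice (1965) proved that, given $n$ integrable real functions on an interval, some $\{\pm1\}$-valued function with at most $n$ jumps is orthogonal to all of them. By a change of variables, this also holds on $\mathbb R$.

Apply the theorem to the functions $g(s_i-\cdot)$, of which there are at most $2N+1$. We obtain a function $h$ with at most $2N+1$ jumps. It has at least one jump, since $g>0$. Upward and downward jumps alternate, so after changing the sign of $h$ there are at most $N$ upward jumps. Use the upward jumps as the birth coordinates of $B$, and the downward jumps as those of $B'$. Since $\alpha_i'(x)=g(s_{i-1}-x)-g(s_i-x)$,

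$$I(B)_{ij}-I(B')_{ij}=\tfrac12f(y_0)\beta_j(y_0)\int\alpha_i\,dh=-\tfrac12f(y_0)\beta_j(y_0)\int\alpha_i'h\,dx=0.\qquad∎$$

For example, with a ramp weighting function, a $20\times20$ image distinguishes every diagram with at most nine points from all other diagrams. No $20\times20$ grid has this property for ten points.

## 7 Conclusion

The stability theorem for PIs has a converse on a fixed finite grid. An image with $2N+1$ rows and columns determines an $N$-point diagram in a Hölder continuous way, even among diagrams with arbitrarily many points. The optimal exponents in Table 1 do not depend on the variance or on further refinement of the grid. They do depend on the regularity of the weighting function. A ramp that levels off inside the range of the data has, for large $N$, almost twice the exponent of a ramp that stays linear.

Some questions remain open. The constant $c$ in (2) is obtained by compactness, and we have not estimated it. For a ramp with an interior corner, we have located the optimal exponent only between $2N-4\sqrt N-O(N^{1/4})$ and $\kappa_N$. For the linear weighting function on all of $\mathcal D_N$, it lies between $N+1$ and $2N+1$. The lower value comes from taking $y_0=S$ in the proof of Theorem 4(a).

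## Appendix A: Proof of Lemma 5

We construct $X$ and $X'$ as the root sets of monic polynomials $P$ and $Q$ of degree $N$. Put $F(z)=\int_0^1(z-x)^{-1}dx$. The measure $\lambda$ has total mass zero, and for $|z|\ge3$,

$$\sum_{i\ge1}\frac{\lambda(x^i)}{i\,z^i}=\log\frac{Q(z)}{P(z)}-tF(z).\tag{13}$$

Let $j=N-k-l$, so that $d=k+l+2j=N+j$. We look for polynomials of the form

$$P=(Q_0-tD_0)\,P_1\prod_{i=1}^j(z-\xi_i-ta_i),\qquad Q=Q_0\,(P_1+tD_1)\prod_{i=1}^j(z-\xi_i).$$

The *parameters* are $t$ and the real monic polynomials $Q_0$ and $P_1$, which have degrees $k$ and $l$ and are close to $z^k$ and $(z-1)^l$. The $d$ real *unknowns* are the $a_i$, the $\xi_i$, and the coefficients of $D_0$ and $D_1$, where $\deg D_0<k$ and $\deg D_1<l$.

For $|z|\ge3$, the function $t^{-1}\log(Q/P)$ is analytic in all these variables, including at $t=0$. At the base parameters $t=0$, $Q_0=z^k$, $P_1=(z-1)^l$, it equals

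$$R(z)=\frac{D_0(z)}{z^k}+\frac{D_1(z)}{(z-1)^l}+\sum_{i=1}^j\frac{a_i}{z-\xi_i}.\tag{14}$$

We must solve the $d$ equations expressed by

$$t^{-1}\log(Q/P)-F=O(z^{-d-1})\qquad(z\to\infty).\tag{15}$$

*Solution at the base parameters.* Let $q$ be the monic orthogonal polynomial of degree $j$ for the weight $x^k(1-x)^l$ on $[0,1]$. Its roots $\xi_i$ are simple and lie in $(0,1)$. Put $\Gamma(z)=z^k(z-1)^lq(z)$ and

$$R(z)=\frac1{\Gamma(z)}\int_0^1\frac{\Gamma(z)-\Gamma(x)}{z-x}\,dx.$$

Partial fractions put $R$ in the form (14). By orthogonality,

$$F(z)-R(z)=\frac1{\Gamma(z)}\int_0^1\frac{\Gamma(x)}{z-x}\,dx=O(z^{-N-j-1}).$$

This is (15). Consequently, for every polynomial $\psi$ of degree less than $d$, the residues of $\psi R$ sum to $\int_0^1\psi$. Take $\psi$ to be, in turn,

$$x^{k-1}(1-x)^lq^2,\qquad x^k(1-x)^{l-1}q^2,\qquad x^k(1-x)^l\frac{q^2}{(x-\xi_i)^2}.$$

Each has positive integral, and in each case only one residue survives. Marking the base solution with a star, we obtain

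$$D_0^*(0)>0,\qquad(-1)^{l-1}D_1^*(1)>0,\qquad a_i^*>0.\tag{16}$$

*Perturbation.* A first-order variation of (14) in the unknowns is a rational function with denominator $z^k(z-1)^lq(z)^2$, which has degree $d$. If the variation is $O(z^{-d-1})$, it vanishes identically. Since $a_i^*\ne0$, uniqueness of partial fractions then forces the variation of every unknown to vanish. The Jacobian of (15) is therefore invertible.

By the implicit function theorem, (15) has a real solution for all nearby parameters, and this solution depends continuously on them. The right side of (13) is then $O(t)$ on $|z|=3$. Cauchy's estimates give $|\lambda(x^i)|\le Ct\,i\,3^i\le Ct4^i$. Together with (15), this gives (a) once the roots are shown to be real.

*Location of the roots.* Fix a small $\eta>0$. Put $\tau=(t/\eta)^{1/k}$ and $\tau'=(t/\eta)^{1/l}$, and choose

$$Q_0(z)=\tau^kT_k(z/\tau),\qquad P_1(z)=(-\tau')^l\,T_l\big((1-z)/\tau'\big).$$

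These polynomials tend to $z^k$ and $(z-1)^l$ as $t\to0$. Their roots are $0,\tau,\dots,(k-1)\tau$ and $1,1-\tau',\dots,1-(l-1)\tau'$, respectively. In particular, $0\in X'$ and $1\in X$. The other two cluster factors satisfy

$$\tau^{-k}(Q_0-tD_0)(\tau z)\longrightarrow T_k(z)-\eta D_0^*(0),$$

$$(-\tau')^{-l}(P_1+tD_1)(1-\tau'z)\longrightarrow T_l(z)-\eta(-1)^{l-1}D_1^*(1).$$

By (16), each limit is $T_k$ or $T_l$ minus a small positive constant. Its roots are therefore real, simple, nonzero, and close to those of $T_k$ or $T_l$. For small $t$, the rescaled factors also have real simple roots, bounded away from zero. The remaining roots of $P$ and $Q$ tend to the distinct points $\xi_i^*\in(0,1)$. Hence $X$ and $X'$ are $N$-point subsets of $[-1,2]$, with $0\notin X$ and $1\notin X'$, and (b) holds.

Finally, $T_k'(0)=(-1)^{k-1}(k-1)!$ is positive for odd $k$. Subtracting a small positive constant then moves the root at $0$ to the right, so all roots of the first limit are positive. The same holds for the second limit when $l$ is odd. Both clusters therefore lie in $[0,1]$, which proves (c). ∎
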